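# Globally Best Spots for Hiding and Surveillance in Polygonal Environments with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a polygon with holes seeks the position from which it sees the least, or the most, of an adversary's region. Banzal, Cortés and Martínez proposed a randomized descent method for this problem and stated that it converges almost surely to local optima. We obtain global optima in bounded time. For an input with $n$ edges, a deterministic algorithm solves both problems to relative error $\epsilon$, with or without a range limit, in time $n^4$ times a polynomial in $\log(n/\epsilon)$ and the coordinate length. A limited field of view can also be handled in polynomial time. For unlimited range and $h$ holes, a randomized algorithm finds a point that sees at least $1-\epsilon$ times the largest visible area in time $\tilde O(n^2(h+1)^2/\epsilon)$. The previous bound, for simple polygons, was $\tilde O(n^2/\epsilon^4)$.

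## 1. Introduction

An agent that must hide from an adversary of unknown position, or watch for one, can rank locations by how much of the adversary's territory is in line of sight. This area is a non-convex, non-smooth function of position, and it can jump at obstacle corners. Descent methods search for its local optima. However, a locally best hiding spot may be the globally worst one, or may not exist. This paper shows that, given a map, globally best spots can be found efficiently and to very high precision.

**Literature Review.** Ganguli, Cortés and Bullo [8] designed a gradient flow for the visible area in a simple polygon. Banzal, Cortés and Martínez [1] allow holes and separate regions for the two players. They establish local Lipschitz continuity away from reflex vertices, also under limited range and field of view. Their main theorem [1, Section 5.C] states that their Norcent algorithm converges almost surely to the set of local minimizers, with no rate. General saddle-avoidance theorems for subgradient methods, such as [7], are also local and asymptotic.

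Global guarantees are known for maximizing the visible area in a simple polygon. Ntafos and Tsoukalas [12] obtain a $(1-\epsilon)$-approximation in time $O(n^5/\epsilon^2)$. Cheong, Efrat and Har-Peled [6] reduce this to $O(n^2\epsilon^{-4}\log^3(n/\epsilon))$ by sampling points and overlaying their visibility polygons. This is the best bound we know. Vigneron [13] approximates optima of sums of algebraic functions in time polynomial in $1/\epsilon$. We know of no earlier global guarantee stated for the hiding problem.

We use several ideas from earlier work. The decomposition of a polygon by windows comes from [5, 10], and the use of random visibility polygons comes from [6]. Adding truncated expansions on dyadic scales is the principle of the fast multipole method [9].

**Statement of Contributions.** Our first contribution replaces the asymptotic, almost sure, local guarantee of [1] by a finite-time, deterministic, global one (Theorem 5.4). It covers hiding and surveillance, allows a range limit, and attains relative error $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$. It also applies when no local minimizer exists, which Example 3.1 shows can happen. We extend the method to a limited field of view and solve the unlimited-range problem exactly.

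Our second contribution lowers the dependence on $\epsilon$ in [6] from $\epsilon^{-4}$ to $\epsilon^{-1}$ and allows holes (Theorem 5.8). We use random points only to select segments on which to search, rather than to estimate areas. A crossing bound (Theorem 4.3) makes these one-dimensional searches cheap.

Unlike Norcent, our algorithms need the whole map. Our bounds count bit operations and are polynomial in the coordinate length, whereas those of [6, 12] count arithmetic operations.

## 2. Preliminaries

### 2.A. Notation

We write $\mu$ for area, $\mathbb B_r(x)$ for the open disk, and $[x,y]$ for a segment. A *polygonal region* is a non-empty finite union of non-degenerate closed triangles, given by its boundary edges. The input consists of polygonal regions $\mathcal F$ (the free space) and $D_1,D_2\subseteq\mathcal F$. The $h$ bounded components of $\mathbb R^2\setminus\mathcal F$ are the *holes*.

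A *vertex* is a vertex of any of the three regions. We subdivide edges at the vertices they contain, which increases their number by at most a constant factor, and let $n$ be the total number of edges. General position is not assumed. Coordinates are integers of modulus at most $2^\tau$, with $\tau\ge1$, so $\Lambda=2^{\tau+2}$ exceeds the diameter of $\mathcal F$. We fix a triangulation of $\mathcal F$ on the set of all vertices in which $D_1$ is a union of triangles.

For $\epsilon\in(0,1)$, let $L=\tau+\lceil\log_2(n/\epsilon)\rceil$. The notation $\tilde O$ hides factors $L^{O(1)}$. A polynomial or semialgebraic set is *small* if it is described by $L^{O(1)}$ bits, with polynomials written densely. For segment trees and orthogonal range searching, see [4].

### 2.B. Semialgebraic Computation

Consider first-order formulas over the reals with integer coefficients and a bounded total number of variables. We use the following facts [2, Chapter 11 and Theorem 14.16].

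- **(S1)** Quantifier elimination and cylindrical algebraic decomposition take polynomial time. The decomposition provides an algebraic point in each cell and a rational point in each open cell.
- **(S2)** If the input polynomials have bounded degree and $O(\tau)$-bit coefficients, then so do the polynomials produced by quantifier elimination, however many input polynomials there are.

### 2.C. Visibility and Windows

The visibility region of $y\in\mathcal F$ is the closed set $S(y)=\{x:[x,y]\subseteq\mathcal F\}$. A point is *generic* if it lies on no line through two vertices.

Let $v\ne y$ be a vertex in $S(y)\cap\partial\mathcal F$, and suppose that the ray from $v$ pointing away from $y$ starts in $\operatorname{int}\mathcal F$. The *window* $\gamma(v,y)$ of $y$ is the open segment of this ray from $v$ to the next boundary point. The windows of $y$ are pairwise disjoint. Windows of vertices are called *vertex windows*.

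Near $v$, the complement of $\mathcal F$ is a union of open *obstacle sectors*, none of which meets the line of the window. A side of that line is *dark* if it contains an obstacle sector at $v$. Every window has at least one dark side. Two segments *cross* if their relative interiors meet transversally.

**Lemma 2.1 (Basic properties of windows).** *Let $y\in\mathcal F$.*

*(a) Membership in $S(y)$ is locally constant on $\operatorname{int}\mathcal F$ minus the windows of $y$.*

*(b) Near a point of a window of $y$, the points on a dark side are invisible from $y$. If $y$ is generic, the points on a side that is not dark are visible.*

*(c) A segment in $\mathcal F$ meets $S(y)$ in at most $h+1$ components and crosses at most $2h+2$ windows of $y$.*

*Proof.* (a) Invisibility is an open condition. Let $x\in S(y)\cap\operatorname{int}\mathcal F$. If the open segment from $y$ to $x$ meets $\partial\mathcal F$, the last point where it does so is a vertex $v$, and $x\in\gamma(v,y)$. Otherwise all points near $x$ are visible.

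(b) A segment from $y$ to a nearby point on a dark side passes through an obstacle sector at $v$. If $y$ is generic, the segment from $y$ to a point of the window meets $\partial\mathcal F$ only at $v$, so there is no other obstruction.

(c) Let $p,q$ be the facing endpoints of consecutive components. The triangle $ypq$ has its boundary in $\mathcal F$ but is not contained in $\mathcal F$, so it contains a hole. These triangles have disjoint interiors. By (b), each crossing is an endpoint of a component. ∎

For a rational point $y$ with $O(L)$ bits, a rotational sweep computes its windows and the visible parts of the edges of $D_2$ in time $\tilde O(n(h+1))$. The sweep keeps the edges of $\mathcal F$ and $D_2$ ordered along the ray. The visible ones form a prefix, and (c) bounds the total number of changes to it.

## 3. Problem Formulation

As in [1], the agent is confined to $D_1$ and the adversary to $D_2$. For an integer range $0<R\le\Lambda$, let
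$$V_R(x)=\mu\big(S(x)\cap D_2\cap\mathbb B_R(x)\big).$$
The unlimited-range metric is $V=V_\Lambda$. Hiding asks for $\inf_{D_1}V_R$, and surveillance asks for $\sup_{D_1}V_R$. The next example explains the use of an infimum.

**Example 3.1 (No local minimizer).** We use rational coordinates for convenience. Let $\mathcal F$ be $[-5,5]^2$ minus the open triangle with corners $(0,0),(1,1),(\frac12,1)$. Let
$$D_1=\{(ms,-s):0\le s\le1,\ |m|\le\tfrac14\},\qquad D_2=[-5,5]\times[1,3].$$
For $s>0$, the shadow at height $Y\in[1,3]$ runs from $-mY$ to $1+(Y-1)\frac{1-ms}{1+s}$. Therefore
$$V(ms,-s)=18-4m-2\,\frac{1-ms}{1+s}.$$
This is strictly increasing in $s$ and tends to $16-4m\le17$ as $s\downarrow0$. At the origin, the shadow runs from $Y/2$ to $Y$, so $V(0,0)=18$.

Thus $V$ has no local minimizer on $D_1$, and the convergence theorem of [1] needs an additional hypothesis. If instead $D_1=\mathcal F$, every interior point of $D_2$ is a local minimizer with the worst possible value, $20$. •

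We address three questions.

- **Q1 Structure:** Can the metric be written with few elementary terms, and how often do these change along a window?
- **Q2 Precision:** Can global optima be found in time polynomial in $n$, $\tau$ and $\log(1/\epsilon)$, including for limited sensors?
- **Q3 Speed:** What accuracy is possible in time nearly quadratic in $n$?

## 4. Mathematical Structures for Global Search

This section answers Q1.

### 4.A. The Metric as a Sum over Vertices

Orient each edge $e=[a,b]$ of $D_2$ so that $D_2$ lies on its left. Put
$$w_e=b-a,\qquad p_e(t)=a+tw_e,\qquad d_e(x)=\det(w_e,x-a).$$

**Lemma 4.1 (Boundary integral).** *For every $x\in\mathcal F$,*
$$V_R(x)=\sum_{e:\,d_e(x)\ne0}\int_0^1\mathbf 1[p_e(t)\in S(x)]\;\frac{d_e(x)}2\min\Big\{1,\frac{R^2}{\|p_e(t)-x\|^2}\Big\}\,dt.\tag{4.1}$$

*Proof.* Almost every ray from $x$ meets $D_2$ in finitely many intervals. Each lies in $\mathcal F$, so it is entirely visible or entirely invisible. In polar coordinates, a visible interval $[r_1,r_2]$ contributes $\frac12\min(r_2,R)^2-\frac12\min(r_1,R)^2$. Along $e$, the signed angle element is $d_e(x)\,dt/\|p_e(t)-x\|^2$. It is positive where rays leave $D_2$ and negative where they enter. ∎

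Abbreviate $w=w_e$ and $d=d_e(x)$, and set
$$\xi=\langle p_e(t)-x,w\rangle,\qquad c=\sqrt{\max(R^2\|w\|^2-d^2,0)},\qquad\bar\xi=\max(-c,\min(c,\xi)).$$
Since $\xi^2+d^2=\|w\|^2\|p_e(t)-x\|^2$, an antiderivative of the factor following the indicator in (4.1) is
$$\Phi_e(x,t)=\frac{d\,\bar\xi}{2\|w\|^2}+\frac{R^2}2\Big(\arctan\frac\xi d-\arctan\frac{\bar\xi}d\Big).\tag{4.2}$$
For unlimited range we use $\Phi_e(x,t)=d_e(x)t/2$ instead. Hence $V_R$ can be evaluated to $O(L)$ bits, at a rational point with $O(L)$ bits, in time $\tilde O(n(h+1))$.

The line through $x$ and a vertex $v$, if not parallel to $e$, meets the line of $e$ at the parameter
$$t_{v,e}(x)=\frac{\det(v-a,x-v)}{\det(w_e,x-v)}.$$
The edges of $\mathcal F$ at $v$ and the vertex windows $\gamma(v,u)$ cut the directions from $v$ into $\operatorname{int}\mathcal F$ into $O(n)$ open *arcs*. For $v\in\operatorname{int}\mathcal F$, the whole circle is one arc.

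**Lemma 4.2 (Vertex expansion).** *For generic $x\in\mathcal F$ there are coefficients $\sigma_{v,e}(x)\in\{0,\pm1\}$ such that*
$$V_R(x)=\sum_{v,e}\sigma_{v,e}(x)\,\Phi_e\big(x,t_{v,e}(x)\big),\tag{4.3}$$
*where terms with zero coefficient are omitted. Moreover:*

*(a) $\sigma_{v,e}(x)=0$ unless $x\in S(v)$ and the closed ray from $v$ in direction $v-x$ meets $e$.*

*(b) For $x\in S(v)$, the coefficient depends only on the arc containing $x-v$.*

*(c) The total number of changes of coefficients between consecutive arcs is $O(n^2(h+1))$. They can be listed in time $\tilde O(n^2(h+1))$.*

*Proof.* Let $\chi$ be the indicator of $\{t\in[0,1]:p_e(t)\in S(x)\}$. It can jump at $t$ only if $p=p_e(t)$ is visible and $[x,p]$ contains a vertex $v$. This vertex is unique because $x$ is generic. Define $\sigma_{v,e}(x)=\chi(t^-)-\chi(t^+)$ at such a jump, and set the other coefficients to zero. Integrating (4.1) gives (4.3) and (a).

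If $p\ne v$, the points of $e$ near $p$ on a given side of the line $xv$ are hidden exactly when that side contains an obstacle sector at $v$. If $p=v$, the points of $e$ near $v$ are hidden exactly when an obstacle sector lies in the convex angle between $x-v$ and $e$. This proves (b) for interior vertices.

Now let $v\in\partial\mathcal F$, and let $x-v$ range over an arc. No vertex is visible from $v$ in direction $v-x$, since it would create a window in direction $x-v$. Hence the line of sight continued beyond $v$ meets the same edges from the same sides, and it never runs along an edge at $v$. The conditions of the preceding paragraph do not change, which proves (b).

Finally, $\sigma_{v,e}$ changes only when the line $xv$ passes an edge at $v$ or an endpoint of a component of $e\cap S(v)$. By Lemma 2.1(c), this happens $O(h+1+\deg v)$ times. Summing over $v,e$ gives the bound in (c), and one rotational sweep per vertex lists the changes. ∎

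### 4.B. Crossings Between Windows

The next result says that an observer moving along the windows of $u$, towards $u$, rarely loses sight of any given point.

**Theorem 4.3 (Few crossings).** *Let $u$ be a vertex and let $y\in\mathcal F$ be generic. Let $c_1,\dots,c_m$ be disjoint open subsegments of windows of $u$, and let $z_i$ be the endpoint of $c_i$ nearer to $u$. The number of crossings between these segments and the windows of $y$ is at most*
$$8(h+1)^2+|\{i:y\in S(z_i)\}|.$$

*Proof.* Call a crossing *adverse* if $u$ lies on a dark side of the window of $y$ involved. Traverse $c_i$ towards $u$. By Lemma 2.1, a non-adverse crossing leads from the complement of $S(y)$ into $S(y)$. Hence either the next crossing is adverse, or there is no next crossing and $z_i\in S(y)$. It suffices to show that there are at most $(2h+2)^2$ adverse crossings. By Lemma 2.1(c), this follows if at most $2h+2$ windows of $y$ carry one.

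Let $p\in\gamma(v,y)$ be an adverse crossing. The triangle $\Delta=uyp$ is non-degenerate, and its sides $[y,p]$ and $[p,u]$ lie in $\mathcal F$. An obstacle sector at $v$ points into $\Delta$. Let $U$ be the component of $\mathbb R^2\setminus\mathcal F$ containing it.

**Case 1: $U$ misses $[u,y]$.** Then $U$ is a hole inside $\Delta$. The ray from $y$ through $v$ is one of the two rays bounding the cone that $U$ spans from $y$. Each ray carries at most one window, since $y$ is generic. This case accounts for at most $2h$ windows.

**Case 2: $U$ meets $[u,y]$.** There is a path $\beta$ in $\Delta$ from $v$ to the relative interior of $[u,y]$, with $\beta\setminus\{v\}\subset U$. It separates $y$ from $u$ in $\Delta$.

Suppose that another adverse crossing $p'$ lies on the same side of the line $uy$ and that $\angle uyp'<\angle uyp$. If $p'\in\Delta$, put $q=p'$. Otherwise let $q$ be the intersection of $[y,p']$ with $[p,u]$. In both cases, $[y,q]\cup[q,u]$ joins $y$ to $u$ inside $\Delta\cap\mathcal F$ and avoids $v$. It therefore avoids $\beta$, a contradiction.

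So this case accounts for at most one window on each side of the line $uy$. ∎

## 5. How Fast Can the Best Spots Be Found?

### 5.A. Regularity and Separation from Zero

We start with a global form of the Lipschitz estimates of [1].

**Lemma 5.1 (Angular continuity).** *If $[x,x']\subseteq\mathcal F$ and neither endpoint is a vertex, then*
$$|V_R(x)-V_R(x')|\le\Lambda^2\sum_v\angle xvx'+4\Lambda\|x-x'\|.$$
*In particular, $V_R$ is continuous on $\mathcal F$ away from the vertices.*

*Proof.* The bound is trivial if $[x,x']$ contains a vertex. Otherwise, let a generic $y$ see exactly one of $x,x'$, and let $z$ be a boundary point of $S(y)\cap[x,x']$ relative to $[x,x']$. The segment $[z,y]$ contains a vertex $v$, since otherwise all points of $\mathcal F$ near $z$ would see $y$. Thus $y$ lies in the sector at $v$ opposite to $\angle xvx'$, of radius $\Lambda$. These sectors account for the first term. The two disks have symmetric difference of area at most $4R\|x-x'\|$. ∎

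Let $\mathcal A$ consist of the $O(n^2)$ affine functions $\det(u-v,x-v)$ and $\det(w_e,x-v)$, for vertices $u\ne v$ and edges $e$ of $D_2$. Define the open set
$$G_\delta=\{x\in D_1:|\ell(x)|>\delta\text{ for all }\ell\in\mathcal A\}.$$
Its points are generic. For $\delta\le1$, all denominators in (4.3) have modulus at least $\delta$ there.

**Lemma 5.2 (Avoiding the singular lines).** *For $\eta\in(0,1)$ there is a computable $\delta=(\eta/(n\Lambda))^{O(1)}$ with the following property. For every non-vertex $x\in D_1$, some $x'\in G_\delta$ satisfies $|V_R(x)-V_R(x')|\le\eta$.*

*Proof.* Let $T\subseteq D_1$ be a triangle of the triangulation containing $x$. Put $\rho=c\eta/(n\Lambda^2)$ for a small absolute constant $c$. By integrality, the distance from a vertex to a side line of $T$ is either $0$ or at least $1/\Lambda>\rho$.

If $x$ is within $\rho$ of a vertex $v$, move it radially away from $v$ to distance $\rho$. It stays in $T$. The move subtends angle $0$ at $v$ and $O(\rho)$ at the other vertices.

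Now $x$ is at distance at least $\rho$ from every vertex. The triangle $x+(\rho^2/\Lambda)(T-x)$ has diameter at most $\rho^2$ and area at least $\rho^4/(2\Lambda^2)$. The strips $|\ell|\le\delta$ cover area $O(n^2\Lambda\delta)$ of $\mathcal F$. For suitable $\delta$, this triangle therefore contains a point $x'\in G_\delta$.

By Lemma 5.1, the two moves change $V_R$ by $O(n\Lambda^2\rho)\le\eta$. ∎

The next lemma converts additive error into relative error.

**Lemma 5.3 (Separation from zero).** *There is a computable $\kappa=2^{-O(\tau)}\le1$ such that each of $\inf_{D_1}V_R$ and $\sup_{D_1}V_R$ is either $0$ or at least $\kappa$.*

*Proof.* Put $Z(x)=S(x)\cap D_2\cap\mathbb B_R(x)$. Let $I$ be the set of $r>0$ such that $Z(x)$ contains an open disk of radius $r$ for every $x\in D_1$. The set $I$ is defined by a formula with a bounded number of variables, bounded degrees and $O(\tau)$-bit coefficients.

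If $I\ne\varnothing$, then by (S2), $\sup I$ is a positive root of a non-zero integer polynomial with $O(\tau)$-bit coefficients. Hence $\sup I\ge2^{-O(\tau)}$, and $\inf V_R\ge\pi(\sup I)^2$.

If $I=\varnothing$, then for each $r\in(0,1)$ some $Z(x)$ lies within distance $r$ of its own boundary. That boundary is contained in $O(n)$ lines and one circle. Thus $V_R(x)=O(n\Lambda r)$, and the infimum is $0$.

For the supremum, replace "for every $x$" by "for some $x$". ∎

### 5.B. Finding Best Spots to High Precision

We now answer Q2, using two auxiliary results proved in the appendix.

**Theorem 5.4 (Global optimization).** *Let $V^*$ be the infimum or the supremum of $V_R$ over $D_1$. In time $\tilde O(n^4)$, a deterministic algorithm decides whether $V^*=0$ and returns a rational point $x\in D_1$ such that*
$$|V_R(x)-V^*|\le\epsilon V^*\quad\text{if }V^*>0,\qquad V_R(x)\le\epsilon\quad\text{if }V^*=0.$$

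*Proof.* We treat the infimum, as the supremum is symmetric. Let $\eta=\epsilon\kappa/10$, and take a dyadic $\delta=2^{-O(L)}$ as in Lemma 5.2.

*(Approximation.)* For each pair $(v,e)$, Lemma A.1 gives a piecewise polynomial within $\eta/n^2$ of $\Phi_e(x,t_{v,e}(x))$ on $G_\delta$. Substituting these in (4.3) gives a function $g$ with $|g-V_R|\le\eta$ on $G_\delta$.

The lines joining $v$ to the other vertices cut $S(v)$, up to a null set, into $O(n)$ triangles. By Lemma 4.2, each $\sigma_{v,e}$ is constant on each of them and vanishes elsewhere. Almost everywhere, $g$ is therefore a sum of $\tilde O(n^3)$ terms $q\mathbf 1_A$, with $q$ a small polynomial and $A$ a small set.

The approximation pieces depend only on $(v,e)$, and the triangles are bounded by lines through two vertices. Hence all the sets $A$ together use only $\tilde O(n^2)$ polynomials. The same holds for
$$g_0=1-\sum_{T\subseteq D_1}\mathbf 1_T+\sum_{\ell\in\mathcal A}\mathbf 1[\,|\ell|\le\delta\,],$$
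whose zero set equals $G_\delta$ up to a null set.

*(Search.)* Apply Lemma A.2 to the pair $(g,g_0)$ and keep the cells where $g_0=0$ almost everywhere. This takes time $\tilde O(n^4)$. The kept cells lie in the closure of $G_\delta$ and cover a dense subset of $G_\delta$. By continuity, the polynomial $q$ representing $g$ on such a cell is within $\eta$ of $V_R$ throughout it.

In each cell, use bisection and (S1) to find a rational point where $q$ is within $\eta$ of its infimum. This takes time $\tilde O(1)$ per cell, and the value of $q$ serves as the estimate for that point. Add all vertices in $D_1$ as candidates, with values estimated to within $\eta$ by (4.1). Return the candidate with the least estimate.

*(Error.)* By Lemma 5.2 and continuity, the least estimate is at most $V^*+3\eta$. The true value of the output is thus at most $V^*+4\eta$. The least estimate is also at least $V^*-\eta$. By Lemma 5.3, it is below $\kappa/2$ exactly when $V^*=0$, and the stated error bounds follow. ∎

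A limited field of view adds a heading to the state. Let the aperture $\varphi\in(0,2\pi)$ be the argument of an integer vector with $O(\tau)$ bits. Let $Q$ be the integer matrix that acts as complex multiplication by this vector. For $\omega\in\partial[-1,1]^2$, let $V_{\rm FOV}(x,\omega)$ be the area of the part of $Z(x)$ in the counterclockwise cone at $x$ from $\omega$ to $Q\omega$.

**Proposition 5.5 (Limited field of view).** *The conclusions of Theorem 5.4 hold for joint optimization of $V_{\rm FOV}$ over position and heading, in time $(nL)^{O(1)}$.*

*Proof.* For $\varphi\le\pi$, the condition that $p_e(t)$ lies in the cone consists of two affine inequalities in $t$, with slopes $\det(\omega,w_e)$ and $\det(w_e,Q\omega)$. The signs of all slopes are fixed on each of $O(n)$ intervals of headings. Formula (4.3) remains valid when $t_{v,e}$ is clamped to the admissible subinterval of $[0,1]$, with an empty interval replaced by a point. Each term is still an expression of bounded length, with the slopes as new denominators. For $\varphi>\pi$, subtract the formula for the complementary cone.

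Lemma 5.1 acquires an extra term $O(\Lambda\|x-x'\|+\Lambda^2\|\omega-\omega'\|)$. On each side of the square, the slopes are non-zero integer affine functions of one variable. A change of $O(n\delta)$ in the heading therefore makes all their moduli exceed $\delta$. Lemma 5.3 holds with $\omega$ quantified alongside $x$.

Lemma A.1 now gives a piecewise polynomial approximation in three variables, of polynomial size. Optimize it by (S1). For each vertex in $D_1$, do the same with $x$ fixed, starting from (4.1). The error analysis is unchanged. ∎

For unlimited range, standard real algebraic geometry applied to (4.3) gives exact answers.

**Proposition 5.6 (Exact solution).** *In time $(n\tau)^{O(1)}$ one can compute $\inf_{D_1}V$ and $\sup_{D_1}V$ as algebraic numbers. In the same time one can describe the sets of global and local minimizers and maximizers, and find a point in each non-empty one.*

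*Proof.* On each open face in $D_1$ of the arrangement of the lines $\ell=0$, $\ell\in\mathcal A$, formula (4.3) is a rational function of polynomial size. By Lemma 5.1, the closures of these graphs give the graph of $V$ over all non-vertex points. The values at vertices are rational and are given by (4.1). The graph of $V$, and hence each object in the statement, is defined by a formula of polynomial size with a bounded number of variables. Apply (S1). ∎

### 5.C. Finding Best Spots in Near-Quadratic Time

We turn to Q3, with unlimited range. Put $\eta_0=\epsilon/(20n)$. A *chord* is a non-empty intersection of a window with the interior of a triangle of $D_1$. By Lemma 2.1(c), the windows of one point give $O(n(h+1))$ chords. These are found by walking through the triangulation.

A *site* is a generic rational point of $D_2$ with $O(L)$ bits. The cost of searching a chord of a site is governed by the number of vertex windows it crosses.

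**Lemma 5.7 (Optimization along chords).** *Suppose that $J$ chords of sites have $X$ crossings with vertex windows, counted with multiplicity. In time $\tilde O(n^2(h+1)+J+X)$ one can find, on each chord, points within $\eta_0$ of the infimum and supremum of $V$ there, and estimate their values to within $\eta_0$.*

*Proof.* All approximations below are made with sufficiently small error $2^{-O(L)}$.

*(Grouping the terms.)* For each vertex $v$, build a segment tree on its arcs. Assign each maximal run of arcs with constant non-zero $\sigma_{v,e}$ to $O(\log n)$ nodes. Let $\psi_\nu$ be the sum of the terms $\frac12\sigma_{v,e}d_et_{v,e}$ assigned to node $\nu$. By Lemma 4.2(c), there are $\tilde O(n^2(h+1))$ assignments.

If $v$ is an endpoint of $e$, the term is affine. Otherwise, by Lemma 4.2(a), $v$ is off the line of $e$, and the denominator $\det(w_e,x-v)$ has a fixed non-zero sign on the closures of the node's arcs. Normalize these denominators to be positive there. They are linear forms in $x-v$ lying in an open half-plane. Thus two of them, $\ell_1$ and $\ell_2$, generate all the others by non-negative combinations. Nodes with only affine terms need neither approximation nor the subdivisions below.

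Where $2^i\le\ell_1\le2^{i+3}$ and $2^j\le\ell_2\le2^{j+3}$, each denominator $\ell$ lies in a known interval $[r,8r]$. Truncate
$$\frac1\ell=\frac1{8r}\sum_{k\ge0}\Big(1-\frac\ell{8r}\Big)^k$$
after $O(L)$ terms and round the coefficients to dyadic numbers. This gives one small polynomial approximating $\psi_\nu$ on that part of $\mathcal F$. Tabulate these polynomials for all nodes and all $|i|,|j|=O(L)$, in time $\tilde O(n^2(h+1))$.

*(Slices.)* For fixed $v$, the vertex windows $\gamma(v,u)$ and $\gamma(u,v)$ lie on lines through $v$. They cut each triangle $T$ of $D_1$ into closed convex *slices*. Over all $v$ and $T$, there are $O(n^2(h+1))$ slices.

By Lemma 2.1(a), the visibility of $v$ is constant in the interior of a slice. If $v$ is visible there, the segment to $v$ meets $\partial\mathcal F$ at most at $v$. Since the interior of the slice avoids all $\gamma(v,u)$, the arc containing $x-v$ is constant too. Both are determined by binary search at one interior point. At generic points of $\operatorname{int}T$, we obtain
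$$V=\sum_{(K,\nu)}\mathbf 1_K\psi_\nu,\tag{5.1}$$
with $O(\log n)$ nodes $\nu$ for each visible slice $K$.

*(Trimming.)* Parametrize a chord of a site as $x=(1-\lambda)a+\lambda b$. Its endpoints have $O(L)$ bits, and all but finitely many of its points are generic. The chord contains no vertex, and each vertex has distance $0$ or at least $2^{-O(L)}$ from its line. By Lemma 5.1, we may restrict $\lambda$ to $[2^{-CL},1-2^{-CL}]$ for a large constant $C$, at negligible loss. Split this range into $O(L)$ intervals on which both $\lambda$ and $1-\lambda$ vary by a factor of at most $2$. Use the same intervals for all chords.

*(Slices containing the chord.)* Let $a$ and $b$ lie on sides $E$ and $E'$ of $T$. By convexity, $K$ contains the chord exactly when $(a,b)\in(K\cap E)\times(K\cap E')$.

For each pair $(K,\nu)$, divide both factors into $O(L)$ intervals on which each of $\ell_1,\ell_2$ is either zero or in a fixed range $[2^i,2^{i+1})$. Positive values below $2^{-O(L)}$ can be ignored, because they do not occur at chord endpoints. Within $K$, the forms vanish only at $v$, so they cannot vanish at both endpoints. We have
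$$\ell_k(x)=(1-\lambda)\ell_k(a)+\lambda\ell_k(b),\qquad k=1,2,$$
with non-negative summands. Once intervals for $a$, $b$ and $\lambda$ are fixed, each $\ell_k(x)$ varies by a factor of at most $4$, so a single table entry applies.

Thus $(K,\nu)$ yields $\tilde O(1)$ disjoint rectangles in $E\times E'$. Each is weighted by a vector of polynomials indexed by the $\lambda$-intervals. A two-level segment tree returns the total weight of the rectangles containing $(a,b)$ in time $\tilde O(1)$.

*(Remaining slices.)* If a slice covers a positive length of the chord but not all of it, a vertex window bounding that slice crosses the chord. Each crossing accounts for at most four slices. Two chords of $T$ cross exactly when their endpoints strictly alternate on $\partial T$. Orthogonal range reporting therefore lists these slices in time $\tilde O(1)$ each.

The part of the trimmed chord in such a slice avoids $v$ and has endpoints with $O(L)$ bits. Hence $\ell_1,\ell_2\ge2^{-O(L)}$ on it, and $O(L)$ table entries cover it.

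*(Optimization.)* Sort the breakpoints on each chord and keep a running sum. This gives piecewise polynomial approximations to (5.1), with $\tilde O(J+X)$ pieces in total. By continuity, they also approximate $V$ at the non-generic points. Optimize each piece by (S1). ∎

To draw sites, triangulate $D_2$ and divide each triangle into $k^2$ congruent triangles. Choose one of these with probability proportional to area and take its centroid. Discard the draw if it is not generic, which is tested in time $\tilde O(n)$ by sorting slopes.

Let $\mu'$ give each generic centroid the area of its triangle. The small triangles meeting any one line have total area $O(\mu(D_2)/k)$. We can therefore fix $k=2^{O(L)}$ so that any $n$ lines have total $\mu'$-measure at most $\eta_0$, and
$$|\mu'(S(x))-V(x)|\le\eta_0\qquad\text{for all }x\in\mathcal F.\tag{5.2}$$

> **Window Search Algorithm**
>
> 1. Take as candidates the vertices in $D_1$ and the centroids of its triangles. Estimate their values to within $\eta_0$.
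> 2. For each power of two $N\le40n/\epsilon$, make $N$ independent draws and compute the chords of the resulting sites. List their crossings with vertex windows, abandoning this $N$ if there are more than $C_0n^2(h+1)^2/\epsilon$. Otherwise add the candidates given by Lemma 5.7.
> 3. Perform step 2 independently $\lceil\log_2(2n)\rceil$ times. Return the candidates $x^-$ and $x^+$ with the least and greatest estimates.

Here $C_0$ is a sufficiently large absolute constant.

**Theorem 5.8 (Guarantee for Window Search).** *Let $W=\max\{\sup_{D_1}V,\ \mu(D_2)/n\}$. The algorithm runs in time $\tilde O(n^2(h+1)^2/\epsilon)$. With probability at least $1-1/n$,*
$$V(x^-)\le\inf_{D_1}V+\epsilon W,\qquad V(x^+)\ge\sup_{D_1}V-\epsilon W.$$
*If $D_2\subseteq D_1$, and in particular if $D_1=D_2=\mathcal F$, a $(1-\epsilon)$-optimal surveillance spot is found within the same bounds.*

*Proof.* Each run has $O(Nn(h+1))$ chords, so the time bound follows from Lemma 5.7. Put $\eta=\epsilon W/10$. Since $\mu(D_2)\ge\frac12$, we have $\eta\ge\eta_0$. Consider the run with
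$$2\mu(D_2)/\eta\le N<4\mu(D_2)/\eta\le40n/\epsilon.$$

*(The run is usually completed.)* Apply Theorem 4.3 to the chords of each vertex. There are $O(n^2(h+1))$ such chords in all, and their endpoints lie in $D_1$. By (5.2), a draw produces a site that sees a given endpoint with probability at most $2W/\mu(D_2)$. The expected number of crossings is thus at most
$$N\Big(8n(h+1)^2+O\big(n^2(h+1)\big)\frac{W}{\mu(D_2)}\Big)=O\Big(\frac{n^2(h+1)^2}{\epsilon}\Big).$$
By Markov's inequality, the run is abandoned with probability at most $1/4$.

*(Some candidate is nearly optimal.)* Fix one of the two objectives. If a vertex is optimal, it is already a candidate. Otherwise, by continuity, some point $x_0$ interior to a triangle $T\subseteq D_1$ has value within $\eta$ of the optimum. Let $x_t$, $0\le t\le1$, move linearly from $x_0$ to the centroid of $T$.

For a site $y$, let $t(y)$ be the first time at which $x_t$ lies on a window of $y$, with $t(y)=\infty$ if there is none. Let $t_0$ be the least $t\le1$ with $\mu'\{y:t(y)\le t\}\ge\eta$. If there is no such $t$, put $t_0=1$.

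Let $t\le t_0$. The sites with $t(y)<t$ have measure less than $\eta$. Those with $t(y)=t$ lie on at most $n$ lines through $x_t$, so they have measure at most $\eta$. By Lemma 2.1(a), every other site sees both or neither of $x_0$ and $x_t$. With (5.2), this gives
$$|V(x_t)-V(x_0)|\le4\eta\qquad(0\le t\le t_0).$$

If $t_0=1$, the centroid satisfies this bound. Otherwise each draw has probability at least $\eta/\mu(D_2)$ of producing a chord through such a point. All $N$ draws fail to do so with probability at most $e^{-2}$.

*(Conclusion.)* With probability at least $1-\frac14-e^{-2}>\frac12$, some candidate is within $6\eta$ of the optimum. Selecting by estimates loses at most another $2\eta$, and $8\eta\le\epsilon W$. The repetitions reduce the failure probability for each objective to $1/(2n)$.

Finally, $D_2$ is a union of $O(n)$ triangles, each visible from all of its own points. If $D_2\subseteq D_1$, then $W=O(\sup_{D_1}V)$, and rescaling $\epsilon$ gives the last claim. ∎

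## 6. Conclusions

Globally best hiding and surveillance spots can be approximated deterministically in nearly quartic time, with polylogarithmic dependence on the relative error. The largest visible area can be approximated in time $\tilde O(n^2(h+1)^2/\epsilon)$. For hiding, this faster algorithm gives only an additive guarantee, and a relative guarantee in the same time remains open. We have proved no lower bounds for either problem.

## References

1. N. Banzal, J. Cortés and S. Martínez, *Visibility in polygonal environments with holes: Finding best spots for hiding and surveillance*, arXiv:2601.22405, 2026.
2. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
3. J. L. Bentley and T. A. Ottmann, *Algorithms for reporting and counting geometric intersections*, IEEE Trans. Comput., C-28 (1979).
4. M. de Berg, O. Cheong, M. van Kreveld and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed., Springer, 2008.
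5. P. Bose, A. Lubiw and J. I. Munro, *Efficient visibility queries in simple polygons*, Comput. Geom., 23 (2002).
6. O. Cheong, A. Efrat and S. Har-Peled, *Finding a guard that sees most and a shop that sells most*, Discrete Comput. Geom., 37 (2007), pp. 545–563.
7. D. Davis, D. Drusvyatskiy and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832, 2021.
8. A. Ganguli, J. Cortés and F. Bullo, *Maximizing visibility in nonconvex polygons: Nonsmooth analysis and gradient algorithm design*, SIAM J. Control Optim., 45 (2006).
9. L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987).
10. L. J. Guibas, R. Motwani and P. Raghavan, *The robot localization problem*, SIAM J. Comput., 26 (1997).
11. E. Kaltofen, *Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization*, SIAM J. Comput., 14 (1985).
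12. S. Ntafos and M. Tsoukalas, *Optimum placement of guards*, Inform. Sci., 76 (1994).
13. A. Vigneron, *Geometric optimization and sums of algebraic functions*, ACM Trans. Algorithms, 10 (2014), article 4.

## Appendix A. Auxiliary Results for Theorem 5.4

**Lemma A.1 (Piecewise polynomial approximation).** *Let $\Phi$ be an expression of bounded length, built from variables and $O(L)$-bit integers using $+$, $-$, $\times$, $|z|$, $\sqrt{\max(z,0)}$, $\arctan z$ and $1/z$. Let $k=O(L)$. In time $\tilde O(1)$ one can compute a piecewise polynomial with $\tilde O(1)$ small pieces, each carrying a small polynomial with dyadic coefficients. It is within $2^{-k}$ of $\Phi$ wherever the variables have modulus at most $2^k$ and the denominators have modulus at least $2^{-k}$.*

*Proof.* All intermediate values are bounded by $2^{O(L)}$. On the relevant range, each operation is Hölder continuous with exponent $\frac12$ and constant $2^{O(L)}$. Since the length is bounded, it suffices to approximate each operation with a suitable error $2^{-O(L)}$.

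The absolute value is already piecewise polynomial. On an interval of length $2^{-O(L)}$ about zero, replace the square root and the arctangent by $0$. Cover the rest of the range by $O(L)$ intervals $\pm[2^j,2^{j+1})$. On each, the three non-polynomial functions extend holomorphically to the disk of radius $2^j$ about the midpoint, where they are bounded by $2^{O(L)}$. Cauchy's estimates show that Taylor polynomials of degree $O(L)$ suffice. Their coefficients can be computed and rounded to $L^{O(1)}$ bits in time $\tilde O(1)$.

Substitute these approximations into the expression. A choice of interval for each operation gives one polynomial. It is used on the set where the approximate arguments lie in the chosen intervals. ∎

The last lemma is the plane sweep of [3], with a polynomial attached to each cell.

**Lemma A.2 (Sweeping a sum).** *Let $g=\sum_{i=1}^mq_i\mathbf 1_{A_i}$ on $\mathbb R^2$, where each $q_i$ is a small polynomial with dyadic coefficients, or a pair of such polynomials. Suppose that each $A_i$ has a small quantifier-free description using polynomials from a common family of size $M$, and that $m,M\le2^{O(L)}$. In time $\tilde O(m+M^2)$ one can list small open cells covering the plane up to a null set, each with the polynomial that equals $g$ almost everywhere on it.*

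*Proof.* Apply an integer shear with $O(L)$ bits and factor the polynomials, which takes polynomial time [11]. We may then assume that they are irreducible, pairwise non-proportional, and have constant leading coefficient in $x_2$. The *events* are the real roots of their discriminants and pairwise resultants with respect to $x_2$. Counted with the polynomials that cause them, there are $\tilde O(M^2)$ events. Sort them.

Between events, the zero sets consist of disjoint continuous branches over the $x_1$-axis. Keep the branches in vertical order in a balanced tree. Store with each branch the polynomial by which $g$ jumps across it, and maintain subtree sums. The polynomial below all branches never changes, so the polynomial in any gap is obtained from a prefix sum. All sums are small because the coefficients are dyadic.

At an event, remove the branches of the curves involved and reinsert them in their new order. Each comparison takes time $\tilde O(1)$ by (S1). The contribution of $q_i\mathbf 1_{A_i}$ to the stored jumps changes only at events among the polynomials describing $A_i$. Precompute these $\tilde O(1)$ changes for each $i$ by (S1), and apply them when the sweep reaches them.

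End a cell, and start new ones, whenever one of its two bounding branches is removed or a branch is inserted between them. Each cell is determined by two branches and two event abscissae, some possibly infinite, so it is small. It is connected and meets the curves in at most finitely many isolated points. Hence $g$ equals a single polynomial on it away from those points. There are $\tilde O(m+M^2)$ updates, each taking time $\tilde O(1)$. ∎
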